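# Lagrange multipliers for control complementarity constraints in $H^1$

Claude

*Autonomous unpublished manuscript*

### a pointwise optimality condition, its sharpness, and the structure of the multipliers

**Abstract.** Linear-quadratic optimal control problems with two complementary controls from $H^1(\Omega)$ are considered. The strong stationarity-type theorem of Clason, Deng, Mehlitz, and Prüfert is strengthened under its original assumptions: at a local minimizer, a pointwise index of the multipliers is bounded by $\varepsilon+\kappa$. Here $\varepsilon$ is the weight of the $H^1$-regularization and $\kappa$ is the squared essential norm of the control-to-observation operator. Complementary slackness together with an index below $\varepsilon$ implies quadratic growth, and for compact operators it is equivalent to quadratic growth. The bound cannot be lowered, and the multipliers occurring in this problem class are exactly those with complementary slackness and finite index. Finiteness of the index is described more explicitly where the opposite control is Lipschitz and positive or has a regular interface. On Lipschitz domains, the multipliers are measures as soon as the adjoint data are measures on the set where one control is positive. In general they are not measures.

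## 1 Introduction

A pointwise complementarity constraint on two controls requires that both are nonnegative and that at most one of them acts at each point. Standard constraint qualifications fail for such constraints, so optimality conditions have to be derived separately. We refer to [16] for the Banach space framework and to [9] for Lebesgue spaces. For controls from $H^1(\Omega)$, Clason, Deng, Mehlitz, and Prüfert proved that local minimizers satisfy a system of strong stationarity-type [5, Theorem 3.1]. Their theorem holds for every bounded linear control-to-observation operator. Penalty methods for this problem class were developed in [5, 7].

The system from [5] gives the multiplier of one control a sign where the other control vanishes. It gives no information where the other control is positive, or on the interface between the two controls. The explicit characterization of the multipliers, including the question whether they are measures, was left open in [5, Remark 3.2 and Section 7].

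Here, the set of possible multipliers is determined under the assumptions of [5]. The first-order gain from switching one control on in a set $G$ is compared with the $H^1$-cost of switching the other control off in $G$. The limiting ratio for sets shrinking to a point $x$ is called the index at $x$. Theorem 3.2 shows that local optimality forces the index to be at most $\varepsilon+\kappa$ at every point of $\overline\Omega$. Given complementary slackness, this bound implies the system from [5], and an index below $\varepsilon$ is sufficient for local optimality. Theorem 3.3 shows that every candidate with complementary slackness and index below $\varepsilon+\kappa$ is the unique global minimizer of some problem with these constants. The case of equality cannot be decided by the value of the index.

Several ideas are borrowed from other work. The new condition is of Legendre type and is related to the abstract non-degeneracy condition (NDC) of Christof and Wachsmuth [4]. Capacitary tests on small sets and divergence representations come from the theory of Schrödinger forms of Maz'ya and Verbitsky [12, 13]; see [10] for a different one-sided representation. The localization argument uses defect measures as in [11]. Competitors which enlarge one phase at the expense of the other, and the resulting reflection law for regular data, are known from segregation problems [6, 15].

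Section 2 introduces the problem and the index. The optimality conditions and their converse are proved in Section 3. Section 4 describes multipliers of finite index under additional regularity. Examples follow in Section 5, and Section 6 concludes.

**Basic notation.** Set $z^\pm:=\max\{\pm z,0\}$. The open ball around $x$ with radius $r$ is $B_r(x)$, and $tB$ is the concentric dilate of a ball $B$. All sets $G$ are Lebesgue measurable, with measure $|G|$ and characteristic function $\chi_G$. They are tacitly intersected with $\Omega$ where necessary. The letter $C$ denotes generic constants.

**Function spaces.** Let $H:=H^1(\Omega)$ and $Dz:=(z,\nabla z)$. The norm is $\|z\|:=\|Dz\|_{L^2}$, and the same symbol is used on $H\times H$. The inner product is $(\cdot,\cdot)$, the dual pairing is $\langle\cdot,\cdot\rangle$, and $\mathtt Rz:=(z,\cdot)\in H^\star$. With $H_+$ the cone of nonnegative functions, put
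$$\mathcal K(G):=\{z\in H_+\mid z=0\text{ a.e. on }\Omega\setminus G\}.$$
The operations $\min$ and $\max$ are continuous on $H$. Gradients vanish a.e. on level sets. Hence two functions with zero product are orthogonal, and $\|z\|^2=\|z^+\|^2+\|z^-\|^2$.

## 2 Problem setting and the index of a multiplier

### 2.1 The model problem

The state-reduced problem from [5] reads
$$f(u,v):=\tfrac12\|\mathtt S[u,v]-y_{\rm d}\|_{\mathcal D}^2+J(u,v)\to\min,\qquad (u,v)\in\mathbb C,\tag{P}$$
where $\mathbb C:=\{(u,v)\in H_+\times H_+\mid uv=0\text{ a.e.}\}$ and
$$J(u,v):=\tfrac{\alpha_1}2\|u\|_{L^2}^2+\tfrac{\alpha_2}2\|v\|_{L^2}^2+\tfrac\varepsilon2\big(\|u\|^2+\|v\|^2\big).$$

**Assumption 2.1.** Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain with the cone condition, $\mathcal D$ is a Hilbert space, $y_{\rm d}\in\mathcal D$, and $\mathtt S\colon H\times H\to\mathcal D$ is bounded and linear. Moreover, $\alpha_1,\alpha_2\ge0$ and $\varepsilon>0$.

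In particular, $H$ embeds compactly into $L^2(\Omega)$. In [5], one has $\mathtt S[u,v]=\mathtt D\mathtt A^{-1}(\mathtt Bu+\mathtt Cv)$ with an isomorphism $\mathtt A$ and arbitrary bounded $\mathtt B,\mathtt C,\mathtt D$. Every bounded $\mathtt S$ has this form, with $\mathtt D$ the identity and $\mathtt A$ the Riesz map of $\mathcal D$. Thus the two settings coincide.

The squared essential norm of $\mathtt S$ is
$$\kappa(\mathtt S):=\sup\Big\{\limsup_{n\to\infty}\|\mathtt Sw_n\|_{\mathcal D}^2\ \Big|\ \|w_n\|\le1,\ w_n\rightharpoonup0\Big\}.$$
It vanishes exactly when $\mathtt S$ is compact, as is the case for the elliptic model problem in [5, Section 5].

The *multipliers* of a point $\bar w=(\bar u,\bar v)\in\mathbb C$ are
$$(\mu,\nu):=-f'(\bar w)\in H^\star\times H^\star.\tag{2.1}$$
Since $f$ is quadratic,
$$f(\bar u+h,\bar v+k)-f(\bar w)=-\langle\mu,h\rangle-\langle\nu,k\rangle+\tfrac12\|\mathtt S[h,k]\|_{\mathcal D}^2+J(h,k).\tag{2.2}$$
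By [5, Theorem 3.1], every local minimizer satisfies
$$\langle\mu,\bar u\rangle=\langle\nu,\bar v\rangle=0,\tag{2.3a}$$
$$\mu\le0\text{ on }\mathcal K(\{\bar v=0\}),\qquad\nu\le0\text{ on }\mathcal K(\{\bar u=0\}).\tag{2.3b}$$
This also follows from (2.2), using the feasible directions $(\pm\bar u,0)$ and $(h,0)$ with $h\in\mathcal K(\{\bar v=0\})$, and their analogues for $v$. Condition (2.3a) is called complementary slackness. Testing (2.3b) with $C\bar u\pm z$ and $C\bar v\pm z$ shows that (2.3) implies
$$\langle\mu,z\rangle=0\ \text{ if }|z|\le C\bar u,\qquad\langle\nu,z\rangle=0\ \text{ if }|z|\le C\bar v.\tag{2.4}$$

### 2.2 Gain, cost, and index

Let $\mu\in H^\star$ and $v\in H_+$ be arbitrary. A function $z\in H$ is *admissible for $G$* if $z\le v$ a.e. on $\Omega$ and $z=v$ a.e. on $G$. Subtracting such a function switches $v$ off in $G$.

**Definition 2.2.** The *gain* and the *cost* of a set $G$ are
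$$g_\mu(G):=\max\{\langle\mu,h\rangle\mid h\in\mathcal K(G),\ \|h\|\le1\},\qquad c_v(G):=\min\{\|z\|\mid z\text{ admissible for }G\}.$$
The *index* of $\mu$ relative to $v$ at $x\in\overline\Omega$ is
$$\Lambda_{\mu,v}(x):=\lim_{r\downarrow0}\ \sup_{G\subset B_r(x)}\frac{g_\mu(G)}{c_v(G)}\in[0,\infty],$$
where $0/0:=0$ and $a/0:=\infty$ for $a>0$.

Subscripts are dropped when no confusion can arise. The admissible functions form a closed convex set containing $v$, so the cost has a unique minimizer $z_G$.

**Lemma 2.3.** *One has $0\le z_G\le v$ and $(z_G,\psi)\le0$ for all $\psi\in\mathcal K(\Omega\setminus G)$. Furthermore,*
$$c(G)^2\ge\int_G|Dv|^2,\qquad|(v,h)|\le c(G)\|h\|\quad\text{for }h\in\mathcal K(G).\tag{2.5}$$

*Proof.* The function $z_G^+$ is admissible and its norm is at most $\|z_G\|$, so $z_G=z_G^+$. The functions $z_G-t\psi$ with $t>0$ are admissible, which gives the variational inequality. Finally, $Dz_G=Dv$ a.e. on $G$, and $Dh=0$ a.e. outside $G$. ∎

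In particular, $c(G)=0$ if and only if $v=0$ a.e. on $G$. Condition (2.3b) therefore says precisely that sets of zero cost have zero gain. The next lemma treats sets of small positive cost.

**Lemma 2.4.** *Let $\mu\le0$ on $\mathcal K(\{v=0\})$, and let $0<t_n:=c(G_n)\to0$. Then $z_n:=z_{G_n}/t_n\rightharpoonup0$. Moreover, along a subsequence there are $h_n\in\mathcal K(G_n)$ with*
$$h_n\rightharpoonup0,\qquad\limsup_n\|h_n\|\le1,\qquad\langle\mu,h_n\rangle\ge g(G_n).$$

*Proof.* Put $v_n:=v-z_{G_n}\in\mathcal K(\Omega\setminus G_n)$, so that $v_n\to v$ in $H$. Let $z$ be a weak accumulation point of $(z_n)$, and let $\theta\in H$ satisfy $0\le\theta\le v$. Lemma 2.3 gives $(z_n,\min\{\theta,v_n\})\le0$. Since $\min\{\theta,v_n\}\to\theta$ strongly, it follows that $(z,\theta)\le0$. The choice $\theta=z_{G_j}$ yields $(z,z_j)\le0$ for every $j$, and hence $\|z\|^2\le0$. Thus $z_n\rightharpoonup0$.

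Let $e_n$ attain $g(G_n)$. Along a subsequence, $e_n\rightharpoonup e\ge0$, with strong convergence in $L^2$. From $e_nv_n=0$ one gets $ev=0$. Put $h_n:=(e_n-e)^+\in\mathcal K(G_n)$. Then $h_n\to0$ in $L^2$ and
$$\limsup_n\|h_n\|^2\le\limsup_n\|e_n-e\|^2\le1-\|e\|^2,$$
so $h_n\rightharpoonup0$. Since $e_n-h_n=\min\{e_n,e\}\in\mathcal K(\{v=0\})$, one has $\langle\mu,h_n\rangle\ge\langle\mu,e_n\rangle$. ∎

A set of small cost need not have small diameter; a thin layer along an interface is an example. Nevertheless, the pointwise index controls all such sets with no loss in the constant.

**Proposition 2.5.** *The index is upper semicontinuous on $\overline\Omega$, and*
$$\max_{x\in\overline\Omega}\Lambda(x)=\Lambda^\infty:=\lim_{\delta\downarrow0}\ \sup_{c(G)\le\delta}\frac{g(G)}{c(G)}.$$
*If this number is finite, then $\mu\le0$ on $\mathcal K(\{v=0\})$.*

*Proof.* If $\Lambda(x)<L$, then $g\le Lc$ for all subsets of a ball around $x$, and so $\Lambda\le L$ on that ball. This proves upper semicontinuity.

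Let $0<L<\Lambda(x)$, and choose $G_n\subset B_{1/n}(x)$ with $g(G_n)>Lc(G_n)$. Bounded sequences with shrinking supports converge weakly to zero, so $g(G_n)\to0$. Consequently $c(G_n)\to0$ and $\Lambda^\infty\ge L$. Hence $\Lambda^\infty\ge\max\Lambda$.

Conversely, let $\max\Lambda<L<\infty$. By compactness of $\overline\Omega$, there is $r>0$ such that
$$g(G)\le Lc(G)\quad\text{whenever }\operatorname{diam}G<r.\tag{2.6}$$
A smooth partition of unity splits each $h\in\mathcal K(\{v=0\})$ into finitely many functions carried by small sets of zero cost. Therefore $\langle\mu,h\rangle\le0$.

It remains to show $\Lambda^\infty\le L$, and one may assume $\Lambda^\infty>0$. Choose $G_n$ with $0<t_n=c(G_n)\to0$ and $g(G_n)/t_n\to\Lambda^\infty$. Let $h_n,z_n$ be as in Lemma 2.4. Along a subsequence, $|\nabla z_n|^2\,dx$ converges weakly$^\star$ to a measure $m$ on $\overline\Omega$ of mass at most $1$.

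Take a grid of cubes $Q_i$ with side length $\ell<r/(2\sqrt d)$ whose faces are $m$-null. Such a grid exists because at most countably many parallel hyperplanes carry mass. For $0<\eta<\ell/4$, let $Q_i^\eta$ be the open $\eta$-neighborhood of $Q_i$ in the maximum norm. Let $N_\eta$ be the closed $2\eta$-neighborhood of the faces. Choose a smooth partition of unity $(\pi_i)$ subordinate to $(Q_i^\eta)$. Choose also smooth functions $0\le\psi_i\le1$ supported in $Q_i^{2\eta}$ and equal to $1$ on $Q_i^\eta$. Only finitely many $i$ are relevant, and
$$\sum_i\pi_i^2\le1,\qquad\sum_i\psi_i^2\le1+2^d\chi_{N_\eta}.$$

One has $\pi_ih_n\in\mathcal K(G_n\cap Q_i^\eta)$, and $t_n\psi_iz_n$ is admissible for $G_n\cap Q_i^\eta$. Thus (2.6) gives
$$\frac{g(G_n)}{t_n}\le L\sum_i\|\pi_ih_n\|\,\|\psi_iz_n\|\le L\Big(\sum_i\|\pi_ih_n\|^2\Big)^{1/2}\Big(\sum_i\|\psi_iz_n\|^2\Big)^{1/2}.$$
Since $h_n,z_n\to0$ in $L^2$, the terms containing derivatives of the cutoff functions vanish in the limit. Hence $\Lambda^\infty\le L(1+2^dm(N_\eta))^{1/2}$. Letting $\eta\downarrow0$ completes the proof. ∎

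## 3 Optimality conditions

For $\bar w=(\bar u,\bar v)\in\mathbb C$ and $\mu,\nu\in H^\star$, define
$$\bar\Lambda:=\max_{x\in\overline\Omega}\max\{\Lambda_{\mu,\bar v}(x),\Lambda_{\nu,\bar u}(x)\}.$$
Note that each multiplier is compared with the *opposite* control.

**Lemma 3.1.** *Assume (2.3), and let $L\in[0,\infty)$ and $\delta\in(0,\infty]$. Suppose that $g_\mu(G)\le Lc_{\bar v}(G)$ whenever $c_{\bar v}(G)\le\delta$, and that $g_\nu(G)\le Lc_{\bar u}(G)$ whenever $c_{\bar u}(G)\le\delta$. Then*
$$\langle(\mu,\nu),w-\bar w\rangle\le\tfrac L2\|w-\bar w\|^2\quad\text{for all }w\in\mathbb C\text{ with }\|w-\bar w\|\le\delta.$$

*Proof.* Write $w=(\bar u+h,\bar v+k)$. Then $h^-\le\bar u$ and $k^-\le\bar v$, so $\langle\mu,h\rangle=\langle\mu,h^+\rangle$ by (2.4). On $\{h>0\}$, complementarity forces $\bar v+k=0$. Hence $k^-$ is admissible for this set relative to $\bar v$, and
$$\langle\mu,h\rangle\le L\|h^+\|\|k^-\|.$$
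By symmetry, $\langle\nu,k\rangle\le L\|k^+\|\|h^-\|$. The sum of the two bounds is at most $\frac L2(\|h\|^2+\|k\|^2)$. ∎

The point $\bar w$ is said to have *growth of modulus* $\omega\ge0$ if
$$f(w)\ge f(\bar w)+\tfrac\omega2\|w-\bar w\|^2$$
for all $w\in\mathbb C$ near $\bar w$. The case $\omega=0$ is local optimality, and $\omega>0$ is quadratic growth.

**Theorem 3.2.** *Let $\bar w=(\bar u,\bar v)\in\mathbb C$, and let $\mu,\nu$ be its multipliers (2.1).*

*(a) If $\bar w$ is a local minimizer of (P), then (2.3a) holds and*
$$\Lambda_{\mu,\bar v}(x)\le\varepsilon+\kappa(\mathtt S),\qquad\Lambda_{\nu,\bar u}(x)\le\varepsilon+\kappa(\mathtt S)\qquad\text{for every }x\in\overline\Omega.\tag{3.1}$$
*Condition (3.1) implies (2.3b).*

*(b) Suppose that (2.3a) holds and that both indices are less than $\varepsilon$ at every point of $\overline\Omega$. Then $\bar\Lambda<\varepsilon$, and $\bar w$ has growth of every modulus $\omega\in[0,\varepsilon-\bar\Lambda)$.*

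*(c) If $\mathtt S$ is compact, the hypotheses of (b) are equivalent to quadratic growth at $\bar w$.*

*Proof.* Suppose that $\bar w$ has growth of modulus $\omega\in[0,\varepsilon]$. Then (2.3) holds. It will be shown that
$$\bar\Lambda\le\varepsilon+\kappa(\mathtt S)-\omega.\tag{3.2}$$
By symmetry and Proposition 2.5, it suffices to bound the number $\Lambda^\infty$ belonging to $(\mu,\bar v)$, and one may assume $\Lambda^\infty>0$. Sets of zero cost have zero gain, so there are $G_n$ with $0<t_n=c_{\bar v}(G_n)\to0$ and $g_\mu(G_n)/t_n\to\Lambda^\infty$.

With $h_n,z_n$ from Lemma 2.4, put
$$w_n:=(\bar u+t_nh_n,\ \bar v-t_nz_n).$$
The second component lies between $0$ and $\bar v$ and vanishes on $G_n$. Therefore $w_n\in\mathbb C$, and $w_n\to\bar w$. By (2.4), $\langle\nu,z_n\rangle=0$. Inserting $w_n$ into (2.2) and dividing by $t_n^2$ gives, for large $n$,
$$\frac{g_\mu(G_n)}{t_n}\le\tfrac12\|\mathtt S[h_n,-z_n]\|_{\mathcal D}^2+\tfrac{\alpha_1}2\|h_n\|_{L^2}^2+\tfrac{\alpha_2}2\|z_n\|_{L^2}^2+\tfrac{\varepsilon-\omega}2\big(\|h_n\|^2+\|z_n\|^2\big).$$
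The pairs $(h_n,-z_n)$ converge weakly to zero, and their squared norms have limit superior at most $2$. The $L^2$-terms tend to zero. The other two terms have limits superior at most $\kappa(\mathtt S)$ and $\varepsilon-\omega$, respectively. This proves (3.2).

The choice $\omega=0$ gives (3.1), which implies (2.3b) by Proposition 2.5. This proves (a). For compact $\mathtt S$ and $\omega>0$, (3.2) gives the necessity in (c).

Under the hypotheses of (b), Proposition 2.5 yields $\bar\Lambda<\varepsilon$ and (2.3b). It also shows that Lemma 3.1 applies with $L=\varepsilon-\omega>\bar\Lambda$ and some $\delta>0$. Since $J(h,k)\ge\frac\varepsilon2\|(h,k)\|^2$, identity (2.2) gives growth of modulus $\omega$. This proves (b) and the sufficiency in (c). ∎

The following converse shows that, apart from the case of equality, Theorem 3.2(a) is the strongest necessary condition that can be stated in terms of $\bar w$, its multipliers, $\varepsilon$, and $\kappa(\mathtt S)$.

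**Theorem 3.3.** *Fix $\Omega,\varepsilon,\alpha_1,\alpha_2$ and $\kappa\ge0$. Let $\bar w\in\mathbb C$ and $\mu,\nu\in H^\star$ satisfy (2.3a) and $\bar\Lambda<\varepsilon+\kappa$. Then there are $\mathcal D,\mathtt S,y_{\rm d}$ with $\kappa(\mathtt S)=\kappa$ such that $\bar w$ is the unique global minimizer of (P) and has the multipliers $\mu,\nu$. For $\kappa=0$, the rank of $\mathtt S$ can be chosen to be at most two.*

*Proof.* Put $\zeta:=(\mu,\nu)$ and $\xi:=-\zeta-J'(\bar w)$. For $\gamma>0$, define
$$\mathcal D:=H\times H\times\mathbb R^2,\qquad\mathtt Sw:=\big(\sqrt\kappa\,w,\ \gamma\langle\zeta,w\rangle,\ \langle\xi,w\rangle\big),\qquad y_{\rm d}:=\mathtt S\bar w-(0,0,1).$$
Then $\kappa(\mathtt S)=\kappa$ and $f'(\bar w)=\xi+J'(\bar w)=-\zeta$. With $s:=\langle\zeta,w-\bar w\rangle$, identity (2.2) gives
$$f(w)-f(\bar w)\ge-s+\tfrac{\gamma^2}2s^2+\tfrac{\varepsilon+\kappa}2\|w-\bar w\|^2.\tag{3.3}$$
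By Proposition 2.5 and Lemma 3.1, there is $\delta>0$, independent of $\gamma$, such that the right-hand side is positive for all $w\in\mathbb C$ with $0<\|w-\bar w\|\le\delta$. For $\|w-\bar w\|>\delta$, it exceeds $\varepsilon\delta^2/2-1/(2\gamma^2)$, which is positive for large $\gamma$. ∎

Theorems 3.2(a) and 3.3 together identify the set of all multipliers.

**Corollary 3.4.** *Let $\bar w\in\mathbb C$ and $\mu,\nu\in H^\star$. There is a problem (P) for which $\bar w$ is a local minimizer with multipliers $\mu,\nu$ if and only if (2.3a) holds and both indices are finite everywhere on $\overline\Omega$.*

**Remark 3.5.** Under (2.3), Lemma 2.4 gives $g(G)\to0$ as $c(G)\to0$. The proof of Lemma 3.1 then yields $\langle(\mu,\nu),w-\bar w\rangle\le o(\|w-\bar w\|)$ for $w\in\mathbb C$. Thus the system from [5] already contains everything that tangent directions to $\mathbb C$ can provide. Theorem 3.2 improves the estimate $g=o(1)$ to $g\le(\varepsilon+\kappa(\mathtt S)+o(1))\,c$.

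## 4 Structure of the multipliers

In view of Corollary 3.4, describing the multipliers means describing the functionals of finite index. Until Corollary 4.6, $\mu\in H^\star$ and $v\in H_+$ are again arbitrary.

### 4.1 Points where the opposite control is positive

Near such points, the system (2.3) places no restriction on $\mu$.

**Theorem 4.1.** *Let $x\in\overline\Omega$. Suppose that, on $\Omega\cap B_R(x)$, the function $v$ belongs to $W^{1,\infty}$ and satisfies $v\ge\beta>0$. Then $\Lambda_{\mu,v}(x)<\infty$ if and only if there are $r,C>0$ and $\Gamma\in L^2(\Omega)^{1+d}$ with*
$$\langle\mu,h\rangle\le\int_\Omega\Gamma\cdot Dh\quad\text{for all }h\in\mathcal K(B_r(x)),\tag{4.1}$$
$$\|\phi\Gamma\|_{L^2}\le C\|\phi\|\quad\text{for all }\phi\in H.\tag{4.2}$$

*Proof.* Let $c_1$ denote the cost relative to the constant function $1$. For $G\subset B_{R/2}(x)$, the costs $c_v(G)$ and $c_1(G)$ are comparable. Indeed, if $z$ attains $c_1(G)$, then $\eta vz$ is admissible relative to $v$, where $\eta$ is a fixed cutoff function. If $z$ attains $c_v(G)$, then $\min\{1,z/\beta\}$ is admissible relative to $1$. Hence one may assume $v\equiv1$.

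If (4.1) and (4.2) hold and $G\subset B_r(x)$, then $g(G)\le\|\chi_G\Gamma\|_{L^2}\le\|z_G\Gamma\|_{L^2}\le Cc(G)$.

Conversely, let $g\le Lc$ for all subsets of $B_r(x)$. Denote by $\mathcal F$ the closed convex set of all fields in $L^2(\Omega)^{1+d}$ which satisfy (4.1).

*Step 1: a field for a single weight.* Let $\phi\in H$ lie between two positive constants, and let $V$ be the element of least norm in $\{V\in H\mid V\ge\phi\}$. Then $\|V\|\le\|\phi\|$, $V$ is bounded by a truncation argument, and $(V,\psi)\ge0$ for all $\psi\in H_+$. For bounded $h\in\mathcal K(B_r(x))$, put
$$a:=\|hV^{-2}\nabla V\|_{L^2},\qquad b:=\|V^{-1}Dh\|_{L^2}.$$
The choice $\psi=h^2V^{-3}$ gives $0\le b^2+2ab-3a^2$, so $a\le b$.

For $j\in\mathbb Z$, define
$$\eta_j:=(1-|\log_2V-j|)^+,\qquad z_j:=\min\{1,(2^{2-j}V-1)^+\}.$$
The nonzero $\eta_j$ form a finite partition of unity, and $z_j$ is admissible for $\{\eta_j>0\}$. At each point, at most two of the $\eta_j$ are positive. Where $\eta_j>0$, one has $2^{j-1}<V<2^{j+1}$ and $|\nabla\eta_j|\le2|\nabla V|/V$. Moreover, $z_j\le\chi_{\{V>2^{j-2}\}}$, and the gradients $\nabla z_j$ are carried by the disjoint sets $\{2^{j-2}<V<2^{j-1}\}$. Therefore, with absolute constants,
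$$\sum_j4^{-j}\|\eta_jh\|^2\le C(a+b)^2,\qquad\sum_j4^j\|z_j\|^2\le C\|V\|^2.$$
The Cauchy–Schwarz inequality now gives
$$\langle\mu,h\rangle\le L\sum_j\|\eta_jh\|\|z_j\|\le M\|\phi\|\,\|\phi^{-1}Dh\|_{L^2},$$
where $M$ depends only on $L$. By truncation, the resulting estimate holds for all $h\in\mathcal K(B_r(x))$.

Thus the sublinear functional $F\mapsto M\|\phi\|\|F/\phi\|_{L^2}$ dominates $Dh\mapsto\langle\mu,h\rangle$ on the convex cone $D\mathcal K(B_r(x))$. The Hahn–Banach sandwich theorem provides $\Gamma\in\mathcal F$ with $\|\phi\Gamma\|_{L^2}\le M\|\phi\|$.

*Step 2: one field for all weights.* This is a separation argument of the kind used in Maurey's factorization theorem. Let $\phi_1,\phi_2,\dots$ be bounded functions which are dense in the unit sphere of $H$, with $\phi_1$ constant. For fixed $n$, the set
$$\{y\in\mathbb R^n\mid\text{there is }\Gamma\in\mathcal F\text{ with }\|\phi_i\Gamma\|_{L^2}^2\le y_i\text{ for all }i\le n\}$$
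is convex and nonempty. Suppose that it does not meet $(-\infty,M^2+1)^n$. Then there are $\tau_i\ge0$ with sum $1$ such that
$$\sum_i\tau_i\|\phi_i\Gamma\|_{L^2}^2\ge M^2+1\quad\text{for all }\Gamma\in\mathcal F.$$
For $s>0$, the function $\phi:=s+(\sum_i\tau_i\phi_i^2)^{1/2}$ satisfies $\|\phi\|\le1+s|\Omega|^{1/2}$. Step 1 yields a contradiction when $s$ is small.

Hence there are $\Gamma_n\in\mathcal F$ with $\|\phi_i\Gamma_n\|_{L^2}^2\le M^2+1$ for $i\le n$. They are bounded in $L^2$ because $\phi_1$ is constant. A weak accumulation point belongs to $\mathcal F$ and satisfies these inequalities for all $i$. Density and Fatou's lemma give (4.2). ∎

For $x\in\Omega$ and $\Gamma=(\gamma_0,\gamma)$, condition (4.1) says that, near $x$, the multiplier equals $\gamma_0-\operatorname{div}\gamma$ minus a nonnegative Radon measure. Condition (4.2) is the trace inequality appearing in the two-sided theory [12].

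### 4.2 Regular interfaces

Suppose that $v=\varphi^+$ near $x\in\Omega$, where $\varphi\in C^1$, $\varphi(x)=0$, and $\nabla\varphi(x)\ne0$. A local $C^1$ change of variables, combined with a fixed cutoff, changes the gains and costs of small sets only by bounded factors. It therefore suffices to consider $x=0$ and $v(y)=y_d^+$. For a ball $B\supset G$, let
$$\operatorname{cap}(G,B):=\inf\{\|\nabla\phi\|_{L^2}^2\mid\phi\in H_0^1(B),\ 0\le\phi\le1,\ \phi=1\text{ a.e. on }G\}.$$

**Theorem 4.2.** *Let $0\in\Omega$ and $v(y)=y_d^+$ near $0$. Then $\Lambda_{\mu,v}(0)<\infty$ if and only if there are $R,C>0$ such that:*

*(i) $g(B_R(0)\cap\{y_d<0\})=0$;*

*(ii) $g(B_r(y))\le Cr^{d/2}$ for all $y\in B_R(0)$ with $y_d=0$ and all $r\le R$;*

*(iii) $g(G)\le Cy_d\operatorname{cap}(G,B_{y_d/2}(y))^{1/2}$ for all $y\in B_R(0)$ with $y_d>0$ and all $G\subset B_{y_d/4}(y)$.*

*Proof.* For necessity, take $R$ small and use the following admissible functions. In (i), use $0$. In (ii), use $\eta v$, where $\eta$ is a standard cutoff function between $B_r(y)$ and $B_{2r}(y)$. In (iii), use $\phi v$ with $\phi$ as in the definition of the capacity; Poincaré's inequality gives $\|\phi v\|\le Cy_d\|\nabla\phi\|_{L^2}$.

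For sufficiency, let $G\subset B_\rho(0)$, $h\in\mathcal K(G)$, and $z:=z_G$. All balls used in the estimates below lie in $B_{C\rho}(0)$ with $C=C(d)$. Choose $\rho$ so small that they lie in a fixed cube around $0$ which is contained in $B_R(0)\cap\Omega$ and on which $v=y_d^+$.

Put $U:=\{y_d>0\}$ and $E:=G\cap U$. Then $|E|\le\|z\|^2$ by (2.5). With the uncentered maximal operator $\mathsf M$, define
$$O:=\{\mathsf M\chi_E>\tfrac12 4^{-d}\}.$$
This set is open, contains $E$ up to a null set, and satisfies $|O|\le C\|z\|^2$. Take a Whitney covering of $O$, see [14]. It consists of balls $B_j=B_{r_j}(y^j)\subset O$ with bounded overlap such that $KB_j\not\subset O$, where $K=K(d)\ge2$. There are smooth $\pi_j\ge0$, supported in $B_j$, with $\sum_j\pi_j=\chi_O$ and $|\nabla\pi_j|\le C/r_j$.

Let $I:=\{j\mid B_j\cap U\ne\emptyset\}$. For $j\in I$, the set $KB_j\cap U$ contains a ball of radius $Kr_j/4$, whereas $|KB_j\cap E|\le\frac12 4^{-d}|KB_j|$. Thus $h$ vanishes on a fixed fraction of $KB_j$. The potential estimate [8, Lemma 7.16] gives, for a.e. $y\in B_j$,
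$$h(y)\le C\int_{KB_j}\frac{|\nabla h(\xi)|}{|y-\xi|^{d-1}}\,d\xi\le Cr_j\,\mathsf M|\nabla h|(y).$$
Hence $|D(\pi_jh)|\le C\chi_{B_j}(h+\mathsf M|\nabla h|)$. By bounded overlap and the $L^2$ maximal inequality, $\sum_{j\in I}\pi_jh$ converges unconditionally in $H$, and
$$\sum_i\Big\|\sum_{j\in I_i}\pi_jh\Big\|^2\le C\|h\|^2\tag{4.3}$$
for every family of pairwise disjoint sets $I_i\subset I$. The function $h$ is now split into three parts.

First, $h-\sum_{j\in I}\pi_jh$ is nonnegative and vanishes a.e. on $U$. By (i), its pairing with $\mu$ is nonpositive.

Second, let $I_0:=\{j\in I\mid y_d^j\le20r_j\}$. For $j\in I_0$, the ball $B_j$ lies in a ball of radius $21r_j$ centered on the interface. By (ii) and (4.3),
$$\sum_{j\in I_0}\langle\mu,\pi_jh\rangle\le C\Big(\sum_jr_j^d\Big)^{1/2}\|h\|\le C\|z\|\|h\|.$$

Third, cover $U$ by balls $W_i=B_{s_i/8}(\xi^i)$ with $s_i=\xi_d^i$ such that the balls $4W_i$ have bounded overlap. Assign each $j\in I\setminus I_0$ to one $i$ with $y^j\in W_i$, and discard the unused $i$. Then $B_j\subset2W_i$. The sum $h_i$ of the functions $\pi_jh$ assigned to $i$ therefore belongs to $\mathcal K(G\cap2W_i)$. Let $\eta_i$ be a standard cutoff function between $2W_i$ and $4W_i$. Testing the capacity with $\eta_iz/v$ gives
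$$s_i^2\operatorname{cap}(G\cap2W_i,4W_i)\le C\int_{4W_i}\Big(|\nabla z|^2+\frac{z^2}{y_d^2}\Big).$$
Since $z$ vanishes on the lower half of the cube, Hardy's inequality bounds the sum of the right-hand sides by $C\|z\|^2$. Now (iii) and (4.3) yield $\sum_i\langle\mu,h_i\rangle\le C\|z\|\|h\|$.

Adding the three parts gives $g(G)\le Cc(G)$. ∎

Condition (iii) is a scale-invariant version of the capacitary condition resolved in Theorem 4.1. Across the interface, only balls have to be tested.

### 4.3 Multipliers which are measures

In this subsection, $\Omega$ is assumed to have a Lipschitz boundary. Elements of $H$ are identified with quasi-continuous Borel representatives on $\overline\Omega$, obtained by extension to $\mathbb R^d$; see [1] for the underlying capacity theory. Inequalities valid a.e. in $\Omega$ then hold on $\overline\Omega$ outside a set of capacity zero.

A functional $\xi\in H^\star$ *is a measure* if it is represented on $C^\infty(\mathbb R^d)$ by a finite signed Borel measure on $\overline\Omega$. It *is a measure on* $\{v>0\}$ if there is a finite signed measure $m$, concentrated on $\{v>0\}$ and vanishing on sets of capacity zero, such that
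$$\langle\xi,z\rangle=\int z\,dm\quad\text{for all bounded }z\in H\text{ with }|z|\le Cv\text{ for some }C.$$
By Lemma A.1, the first property implies the second.

For $t>0$, put
$$\theta_t:=\min\{1,v/t\},\qquad\lambda_v^t:=t^{-1}\chi_{\{v<t\}}|\nabla v|^2\,dx.$$
A *flux measure* of $v$ is a weak$^\star$ limit of $\lambda_v^t$ on $\overline\Omega$ along some sequence $t\downarrow0$. On a regular interface, it is $|\nabla v|$ times the surface measure.

**Lemma 4.3.** *If $\mathtt Rv$ is a measure on $\{v>0\}$, then $\mathtt Rv$ is a measure, and $v$ has the unique flux measure $\lambda_v:=-\chi_{\{v=0\}}\mathtt Rv$.*

*Proof.* Let $a$ represent $\mathtt Rv$ on $\{v>0\}$. For smooth $\phi$,
$$\int\phi\theta_t\,da=(v,\phi\theta_t)=\int\phi\,d\lambda_v^t+\int_\Omega\theta_t\,Dv\cdot D\phi.$$
Hence $\int\phi\,d\lambda_v^t\to\int\phi\,da-(v,\phi)$. The choice $\phi=1$ bounds the masses. So $\lambda_v^t$ converges weakly$^\star$ to a measure $\lambda$, and $\mathtt Rv=a-\lambda$. Applying Lemma A.1 to $\phi\theta_t$ and letting $t\downarrow0$ shows that $a=\chi_{\{v>0\}}\mathtt Rv$. ∎

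**Theorem 4.4.** *Let $\Lambda=\Lambda_{\mu,v}$ be finite on $\overline\Omega$, and let $v$ have a flux measure $\lambda$. Then $\mu$ is a measure if and only if it is a measure on $\{v>0\}$. In that case,*
$$\chi_{\{v=0\}}\mu\le\Lambda\,\lambda.\tag{4.4}$$

*Proof.* Let $m$ represent $\mu$ on $\{v>0\}$. For smooth $\phi$, define
$$\mu_0(\phi):=\langle\mu,\phi\rangle-\int\phi\,dm=\lim_{t\downarrow0}\langle\mu,\phi(1-\theta_t)\rangle.$$
Let $B$ be a ball such that $g\le Lc$ for all of its subsets. Take $\phi,\psi\in C_c^\infty(B)$ with $\phi\ge0$ on $\overline\Omega$, $0\le\psi\le1$, and $\psi=1$ on $\operatorname{supp}\phi$. Put $h_t:=\phi(1-\theta_t)$. The function $z_t:=\psi\min\{v,t\}$ is admissible for $\{h_t>0\}$. The product rule gives
$$\sqrt t\,\|h_t\|=\|\phi\|_{L^2(\lambda_v^t)}+O(\sqrt t),\qquad\|z_t\|/\sqrt t=\|\psi\|_{L^2(\lambda_v^t)}+O(\sqrt t).$$
Passing to the limit in $\langle\mu,h_t\rangle\le L\|h_t\|\|z_t\|$ along the sequence defining $\lambda$ yields
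$$\mu_0(\phi)\le L\|\phi\|_{L^2(\lambda)}\|\psi\|_{L^2(\lambda)}.\tag{4.5}$$

A finite partition of unity now gives $\mu_0(\phi)\le C\max_{\overline\Omega}\phi$ for all smooth $\phi$ which are nonnegative on $\overline\Omega$. If $|\phi|\le1$ on $\overline\Omega$, then
$$\pm\mu_0(\phi)=\mu_0(1\pm\phi)-\mu_0(1)\le2C+|\mu_0(1)|.$$
Thus $\mu_0$, and with it $\mu$, is a measure. Lemma A.1 and dominated convergence give $\mu_0=\chi_{\{v=0\}}\mu$.

For compact $K\subset B$, let $\phi$ and $\psi$ in (4.5) converge pointwise and boundedly to $\chi_K$. This gives $\mu_0(K)\le L\lambda(K)$, and hence $\mu_0\le L\lambda$ on $B$. Countably many such balls cover $\{\Lambda<L\}$, so the inequality holds on this set for every $L$. Apply it on the sets $\{(j-1)\delta\le\Lambda<j\delta\}$, $j\in\mathbb N$, and let $\delta\downarrow0$ to obtain (4.4). ∎

Under a nondegeneracy assumption, (4.4) determines the index. No smoothness of the interface is required for this.

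**Proposition 4.5.** *Let $\mu$ and $\mathtt Rv$ be measures, and let $x\in\overline\Omega$. Suppose that, on $\{v>0\}\cap B_R(x)$, both have Lebesgue densities in $L^s$ with $\max\{2,d\}<s<\infty$, and that $|Dv|\ge\beta>0$ a.e. on this set. Then*
$$\Lambda_{\mu,v}(x)=\inf\{L\ge0\mid\chi_{\{v=0\}}\mu\le L\lambda_v\text{ on a neighborhood of }x\}.$$

*Proof.* The inequality "$\ge$" follows as above from (4.5), whose derivation is local.

Conversely, let $L$ belong to the set on the right. Let $r$ be small, $G\subset B_r(x)$, and $h\in\mathcal K(G)$ be bounded. Denote by $F$ the density of $\mu+L\mathtt Rv$ on $\{v>0\}\cap B_R(x)$, extended by zero. On $\{v=0\}$, this measure is nonpositive near $x$. Lemma A.1 and (2.5) therefore give
$$\langle\mu,h\rangle\le-L(v,h)+\int_{G\cap\{v>0\}}Fh\le Lc(G)\|h\|+\beta^{-1}c(G)\|Fh\|_{L^2}.$$
By the Hölder and Sobolev inequalities, $\|Fh\|_{L^2}\le C\|F\|_{L^s(B_r(x))}\|h\|$. Truncation removes the boundedness of $h$. Letting $r\downarrow0$ gives $\Lambda(x)\le L$. ∎

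To apply these results to (P), define the *adjoint data*
$$(p,q):=\mathtt S^\star[\mathtt S\bar w-y_{\rm d}]+(\alpha_1\bar u,\alpha_2\bar v).$$
Then $\mu=-p-\varepsilon\mathtt R\bar u$ and $\nu=-q-\varepsilon\mathtt R\bar v$. Let $Z:=\{\bar u=\bar v=0\}\subset\overline\Omega$.

**Corollary 4.6.** *Let $\Omega$ have a Lipschitz boundary, and let $\bar w$ be a local minimizer of (P). Suppose that $p$ and $q$ are measures on $\{\bar u+\bar v>0\}$. Then $p,q,\mu,\nu$ are measures on all of $\overline\Omega$. The flux measures $\lambda_{\bar u},\lambda_{\bar v}$ exist and are concentrated on $Z$, and*
$$\mu=\varepsilon\lambda_{\bar u}-\chi_{\{\bar u=0\}}p,\qquad\nu=\varepsilon\lambda_{\bar v}-\chi_{\{\bar v=0\}}q,\tag{4.6}$$
$$\varepsilon\lambda_{\bar u}-\chi_Zp\le(\varepsilon+\kappa(\mathtt S))\lambda_{\bar v},\qquad\varepsilon\lambda_{\bar v}-\chi_Zq\le(\varepsilon+\kappa(\mathtt S))\lambda_{\bar u}.\tag{4.7}$$

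*Proof.* By (2.4), $\varepsilon\mathtt R\bar u$ and $-p$ agree on functions with $|z|\le C\bar u$. So Lemma 4.3 applies to $\bar u$, and likewise to $\bar v$.

Functions with $|z|\le C\bar v$ are orthogonal to $\bar u$. Hence the measure $\mathtt R\bar u$ vanishes on $\{\bar v>0\}$, and $\lambda_{\bar u}$ is concentrated on $Z$. For the same reason, $\mu$ and $-p$ agree on these functions. By Theorems 3.2 and 4.4, $\mu$ is a measure, and so is $p=-\mu-\varepsilon\mathtt R\bar u$.

By (2.4), $\mu$ vanishes on $\{\bar u>0\}$. Restricting $\mu=-p-\varepsilon\mathtt R\bar u$ to $\{\bar u=0\}$ thus gives (4.6). Finally, (4.4) and (3.1) give (4.7). The statements about $\nu$ and $q$ follow by symmetry. ∎

Nothing was assumed about the adjoint data on $Z$. Their regularity there is a consequence of optimality.

**Remark 4.7.** In Corollary 4.6, suppose additionally that $p,q\in L^1(\Omega)$. If the Laplacian of a locally integrable function is a measure, then its absolutely continuous part vanishes a.e. on each level set of the function [2, Theorem 1.1]. For $d=1$, this follows by adding a dummy variable. The flux measures are therefore singular, and (4.7) splits into $p,q\ge0$ a.e. on $Z$ and a comparison of the two fluxes.

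For compact $\mathtt S$, this comparison is the reflection law $\lambda_{\bar u}=\lambda_{\bar v}$ familiar from [6, 15]. If the common flux is nonzero, then (3.1), (4.4), and (4.6) give $\bar\Lambda=\varepsilon$. In this situation Theorem 3.2(b) does not apply, and by Theorem 3.2(c) quadratic growth in $H\times H$ actually fails.

## 5 Examples

**Example 5.1 (a continuum of spurious stationary points).** Let $\Omega=(0,1)$, $\alpha_1=\alpha_2=0$, $\mathtt S[u,v]=\int_\Omega(u+v)$, and $y_{\rm d}=1$. For $s\in(0,1)$, put $\gamma_s:=(\varepsilon+1-\tanh s-\tanh(1-s))^{-1}$ and
$$u_s(x):=\gamma_s\Big(1-\frac{\cosh x}{\cosh s}\Big)^+,\qquad v_s(x):=\gamma_s\Big(1-\frac{\cosh(1-x)}{\cosh(1-s)}\Big)^+.$$
A direct calculation gives $p=q=-\varepsilon\gamma_s$ and
$$\mu=\varepsilon\gamma_s\big(\chi_{(s,1)}+\tanh(s)\,\delta_s\big),\qquad\nu=\varepsilon\gamma_s\big(\chi_{(0,s)}+\tanh(1-s)\,\delta_s\big).$$
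Thus every pair $(u_s,v_s)$ satisfies (2.3). By Proposition 4.5, both indices vanish away from $s$. At $s$, they equal
$$\varepsilon\frac{\tanh s}{\tanh(1-s)}\qquad\text{and}\qquad\varepsilon\frac{\tanh(1-s)}{\tanh s}.$$
Condition (3.1) therefore excludes every $s\ne\frac12$. The remaining point has $\bar\Lambda=\varepsilon$. It is not a local minimizer either, because $f(u_s,v_s)=\varepsilon\gamma_s/2$ has a strict maximum at $s=\frac12$. Hence the strict inequality in Theorem 3.2(b) is needed.

**Example 5.2 (the bound is attained).** Let $\Omega=(-1,1)$, $\bar u=x^+$, $\bar v=x^-$, and $\kappa\ge0$. With $L:=\varepsilon+\kappa$, put $\mu:=-L\mathtt R\bar v$ and $\nu:=-L\mathtt R\bar u$. Then (2.3) holds, and (2.5) gives $g\le Lc$ for all sets and both multipliers. Lemma 3.1 and (3.3) show that $\bar w$ is a global minimizer of the problem constructed in the proof of Theorem 3.3. By Proposition 4.5, both indices equal $\varepsilon+\kappa$ at $0$. Thus the constant in (3.1) is sharp for every $\kappa$.

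**Example 5.3 (a degenerate zero).** Let $\Omega=(-1,1)$, $\bar u=0$, and $\bar v=x^2$. Consider any problem with compact $\mathtt S$ in which this point has the multipliers $\mu\equiv\tau>0$ and $\nu=0$. Even strong stationarity with $L^2$-multipliers [5, Remark 3.4] holds, and both sides of the inequalities (4.7) vanish.

For $x\ne0$, the index is zero, since non-null sets near $x$ have cost bounded away from zero. For $G\subset(-\frac12,\frac12)$ and $h\in\mathcal K(G)$, (2.5) gives
$$2\int h=-\int\bar v'h'\le c(G)\|h\|.$$
On the other hand, take $G=(-s,s)$, $h=(s^2-x^2)^+$, and $z=\min\{x^2,s^2\}$. Then $\int h=\frac43s^3$, while $\|h\|^2$ and $\|z\|^2$ both equal $\frac83s^3+O(s^4)$. Consequently $\Lambda_{\mu,\bar v}(0)=\tau/2$. The point is a strict local minimizer if $\tau<2\varepsilon$, and it is not a local minimizer if $\tau>2\varepsilon$.

**Example 5.4 (multipliers and measures).** Let $\bar u=0$, $\bar v=1$, and $\nu=0$. Every $\mu\in H^\star$ then satisfies (2.3).

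First, let $\langle\mu,h\rangle=\int_\Omega b\,\partial_1h$, where $\|b\|_{L^\infty}<\varepsilon$ and $\partial_1b$ is not a measure. By (2.5),
$$g(G)\le\|b\|_{L^\infty}|G|^{1/2}\le\|b\|_{L^\infty}c(G).$$
By Theorem 3.3, $\mu$ is a multiplier of the unique global minimizer of a problem with $\mathtt S$ of rank at most two. Thus multipliers need not be measures.

Second, let $d\ge3$, $0\in\Omega$, and $\mu=|x|^{-a}$ with $2<a<(d+2)/2$. This function belongs to $H^\star$. Standard cutoff functions show that $g(B_r(0))/c(B_r(0))\ge r^{2-a}/C$ for small $r$, so the index at $0$ is infinite. Although $\mu$ is a measure, there is no problem (P) in which $\bar w$ is a local minimizer with this multiplier.

## 6 Conclusions

Under the assumptions of [5], the multipliers of local minimizers obey the pointwise bound (3.1), which is strictly stronger than the strong stationarity-type system. Its constant is sharp, and complementary slackness together with finiteness of the index describes exactly which multipliers occur in the problem class. For compact control-to-observation operators, the strict bound characterizes quadratic growth in $H^1(\Omega)^2$.

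The index alone does not decide local optimality when $\varepsilon\le\bar\Lambda\le\varepsilon+\kappa(\mathtt S)$. For compact operators this range is a single value, but by Remark 4.7 it includes the minimizers with integrable adjoint data and nonzero flux. The explicit descriptions in Section 4 require the regularity stated there, whereas the results of Section 3 need only Assumption 2.1.

## A A lemma on measures

The following fact goes back to Grun-Rehomme and to Brezis and Browder, see [3].

**Lemma A.1.** *Let $\Omega$ have a Lipschitz boundary, and let $\xi\in H^\star$ be represented on $C^\infty(\mathbb R^d)$ by a finite signed measure $m$ on $\overline\Omega$. Then $|m|$ vanishes on sets of capacity zero, and $\langle\xi,z\rangle=\int z\,dm$ for all bounded $z\in H$.*

*Proof.* Let $K$ be compact with capacity zero. There are smooth functions $0\le\phi_n\le1$ which equal $1$ on $K$, are supported in its $1/n$-neighborhood, and tend to zero in $H^1(\mathbb R^d)$. Hence $m(K)=\lim_n\langle\xi,\phi_n\rangle=0$. The Hahn decomposition and inner regularity give the first assertion.

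For the second, mollify a bounded $H^1(\mathbb R^d)$-extension of $z$. The mollifications are uniformly bounded and converge in $H^1$. A subsequence converges outside a set of capacity zero, so dominated convergence applies. ∎

## References

[1] D. R. Adams, L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.

[2] L. Ambrosio, A. C. Ponce, R. Rodiac, Critical weak-$L^p$ differentiability of singular integrals, *Rev. Mat. Iberoam.* 36 (2020); arXiv:1810.03924.

[3] H. Brezis, F. E. Browder, Some properties of higher order Sobolev spaces, *J. Math. Pures Appl.* 61 (1982).

[4] C. Christof, G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, *SIAM J. Optim.* 28 (2018); arXiv:1707.07579.

[5] C. Clason, Y. Deng, P. Mehlitz, U. Prüfert, Optimal control problems with control complementarity constraints: existence results, optimality conditions, and a penalty method, *Optim. Methods Softw.* 35 (2020); arXiv:1809.09920.

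[6] M. Conti, S. Terracini, G. Verzini, A variational problem for the spatial segregation of reaction-diffusion systems, *Indiana Univ. Math. J.* 54 (2005); arXiv:math/0312210.

[7] Y. Deng, P. Mehlitz, U. Prüfert, Coupled versus decoupled penalization of control complementarity constraints, *ESAIM Control Optim. Calc. Var.* 27 (2021), article 45.

[8] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[9] F. Harder, G. Wachsmuth, M-stationarity for a class of MPCCs in Lebesgue spaces, arXiv:2110.11693.

[10] B. J. Jaye, V. G. Maz'ya, I. E. Verbitsky, Existence and regularity of positive solutions to elliptic equations of Schrödinger type, arXiv:1103.0698.

[11] P.-L. Lions, The concentration-compactness principle in the calculus of variations. The limit case, Part 1, *Rev. Mat. Iberoam.* 1 (1985).

[12] V. G. Maz'ya, I. E. Verbitsky, The Schrödinger operator on the energy space: boundedness and compactness criteria, *Acta Math.* 188 (2002).

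[13] V. G. Maz'ya, I. E. Verbitsky, Infinitesimal form boundedness and Trudinger's subordination for the Schrödinger operator, *Invent. Math.* 162 (2005); arXiv:math/0406050.

[14] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

[15] H. Tavares, S. Terracini, Regularity of the nodal set of segregated critical configurations under a weak reflection law, *Calc. Var. Partial Differential Equations* 45 (2012); arXiv:1002.3822.

[16] G. Wachsmuth, Mathematical programs with complementarity constraints in Banach spaces, *J. Optim. Theory Appl.* 166 (2015).
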